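# Line-independent voltage control of DC networks: necessity of the inverse-square virtual resistor

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we ask how much feedback of the voltage derivative $\dot V$ is needed to regulate DC networks with ZIP-loads globally and independently of the RL lines. We consider decentralized, time-invariant, finite-dimensional controllers that make the isolated unit asymptotically stable. They are locally Lipschitz and affine in $\dot V$ with smooth coefficients of $\dot V$, and otherwise arbitrary. We associate a Brayton–Moser co-content with each controller. If it is sufficiently negative at one voltage, we construct a ring of identical units that carries a periodic travelling wave. Consequently, with an ideal load of constant power $P$, global regulation of all networks requires a voltage-scheduled derivative gain $K(V)$ to satisfy $\limsup_{V\to0}V^2K(V)\ge P$. This holds even if the load is known and the $R/L$ ratios of the lines are bounded below. The bound is sharp: the gain $K_2+\Pi/V^2$, $K_2>0$, of Cucuzzella, Kosaraju and Scherpen belongs to some globally regulating controller if and only if $\Pi\ge P$. Our rings are large and have small line impedances, and we show that the derivative can be dropped when the total line conductance at each node is bounded.

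## 1 Introduction

A constant impedance (Z) load draws more current when its voltage rises, and a constant current (I) load draws the same current. A constant power (P) load draws less. Its incremental conductance $-P/V^2$ is negative, and it is unbounded near zero voltage. In a Direct-Current (DC) network the converters have to compensate this effect, preferably with local controllers that need no retuning when the lines change.

Cucuzzella, Kosaraju and Scherpen [1] do so with a feedback term proportional to $\Pi V^{-2}\dot V$, where $\Pi\ge P$. The term acts as a virtual resistor of conductance $\Pi/V^2$ in parallel with the load. It is the most demanding part of their controller, because it needs an unfiltered derivative and a singular gain.

Can something else take its place? A nonlinear dynamic controller need not be passive. It may react arbitrarily strongly to a low voltage, or detect an oscillation and lift the mean voltage in response. We show that, within a broad class of controllers, none of this replaces the virtual resistor.

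### 1.1 Literature review

Line-independent controllers based on the local voltage and converter current were developed in [2]. They were analyzed for ZIP-loads in [3], on a region where the Z component dominates the P component. The passivity property of [1] removes this restriction. In [4], exponential stability is obtained with a region of attraction that can be enlarged by tuning, and the result is global for non-ideal P-loads. Sufficient conditions that use information on the lines are given in [5,6]. In [6], the product of a capacitance and an $R/L$ ratio offsets the negative conductance, and the same product appears below.

Fewer negative results are available. The closest one is [7], where converters with linear state feedback and P-loads are shown to lose small-signal stability when they share a sufficiently resistive feeder. Relative-degree limitations of passivity certificates are discussed in [8]. Converse passivity theorems [9] test a system against all passive environments, a much larger class than RL networks of identical units. The impossibility results for platoons and consensus in [10,11] rest on relative measurements. To the best of our knowledge, no earlier result excludes global line-independent regulation by an arbitrary nonlinear dynamic controller, in particular when the equilibrium is locally stable on every network.

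### 1.2 Main contributions

The negative results concern the controllers of Subsection 3.2. These are decentralized, time-invariant, finite-dimensional and affine in $\dot V$, and they make the isolated unit asymptotically stable.

1. *Travelling waves*: If the co-content of the load and the virtual resistor violates an explicit inequality, then a ring of identical units, with four lines at each node, has a nonconstant periodic solution (Theorem 1).

2. *Necessity*: With an ideal P-load, a voltage-scheduled derivative gain must satisfy $\limsup_{V\to0}V^2K(V)\ge P$ (Theorem 2). Thus zero, constant and low-pass filtered derivative actions all fail for every $P>0$, however large the Z component is.

3. *Sharpness*: For the gain $K_2+\Pi/V^2$ with $K_2>0$, the inequality $\Pi\ge P$ assumed in [1] is necessary and sufficient for the existence of a global line-independent controller (Theorem 3). If the total line conductance at each node is bounded, no derivative is needed (Proposition 5).

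The main result is Theorem 1. Its proof combines three known tools: the stationary pulse of a scalar reaction–diffusion equation [13], the continuum limit of lattice waves through Fourier multipliers [14], and averaging by topological degree [15]. The positive results use standard Lyapunov arguments and serve to delimit the negative ones.

### 1.3 Organization of the paper

Section 2 recalls the degree theory that we need. Section 3 presents the model and the problem. Section 4 constructs the wave, and Section 5 derives the necessary and sufficient gains. Section 6 gives an example, and Section 7 concludes.

### 1.4 Notation

We write $\|x\|_M^2=x^\top Mx$. For a 1-periodic function $h$, $\langle h\rangle$ is its mean and $\partial^{-1}h$ is the zero-mean primitive of $h-\langle h\rangle$. The real Sobolev space $\mathcal H=H^1(\mathbb R/\mathbb Z)$ is a Banach algebra embedded in the continuous functions. The Fourier multiplier with symbol $m$ maps $e^{\mathrm i\nu\theta}$ to $m(\nu)e^{\mathrm i\nu\theta}$, $\nu\in2\pi\mathbb Z$. Its norm on $\mathcal H$ is $\sup|m|$. A nonlinear map is *compact* if it is continuous and has relatively compact range. Smooth means $C^\infty$. Physical quantities are treated as numbers in fixed units.

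## 2 Degree framework

We use the following classical fact [16, Theorem 52.1]. If the origin is an asymptotically stable equilibrium of a locally Lipschitz vector field $\Theta_0$ on $\mathbb R^s$, then on every sufficiently small ball centered at the origin, $\Theta_0$ has no other zero and has Brouwer degree $(-1)^s$.

**Proposition 1** *(Persistence of a zero).* Let $E$ be a Banach space and $\Omega\subset\mathbb R^s$ a closed ball. Let $\Theta_0:\Omega\to\mathbb R^s$ be continuous, with no zero on $\partial\Omega$ and with nonzero degree. Let $(\mathcal K,\Theta)$ be a compact map from $\{\eta\in E:\|\eta\|\le r\}\times\Omega$ to $E\times\mathbb R^s$ such that, everywhere,
$$\|\mathcal K(\eta,p)\|<r,\qquad |\Theta(\eta,p)-\Theta_0(p)|<\min_{\partial\Omega}|\Theta_0|.$$
Then $\eta+\mathcal K(\eta,p)=0$ and $\Theta(\eta,p)=0$ for some $(\eta,p)$.

**Proof.** The homotopy $(\eta+t\mathcal K,\,(1-t)\Theta_0+t\Theta)$, $t\in[0,1]$, is a compact perturbation of the identity. Its first component is nonzero if $\|\eta\|=r$, and its second is nonzero if $p\in\partial\Omega$. Its Leray–Schauder degree [17] is therefore constant, and at $t=0$ it equals the degree of $\Theta_0$. ∎

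## 3 DC power network

### 3.1 Model

As in [1], $n$ Distributed Generation Units (DGUs) are connected by RL lines through a connected graph with incidence matrix $\mathcal B$:
$$
\begin{aligned}
-L_s\dot I_s&=R_sI_s+V-u,\\
-L_t\dot I_t&=R_tI_t+\mathcal B^\top V,\\
C_s\dot V&=I_s+\mathcal BI_t-I_l(V).
\end{aligned}\tag{1}
$$
Here $I_s$, $I_t$, $V$ and $u$ collect the generated currents, line currents, load voltages and inputs. The matrices $R_s,L_s,C_s,R_t,L_t$ are diagonal and positive definite. The ZIP-load at node $i$ draws
$$I_{li}(V_i)=Y_iV_i+I_{li}^*+P_i/V_i,\qquad Y_i,\ I_{li}^*,\ P_i\ge0.\tag{2}$$
The state space $\mathcal X$ consists of the states with all $V_i>0$.

A line-independent design must work, in particular, when all DGUs, loads, references and controllers are identical. The negative results use only such networks, so we drop the node index when discussing them.

### 3.2 Problem formulation

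Let $\xi$ be the controller state and $z=(I_s,\xi)\in\mathbb R^d$, $d\ge1$. We consider the controllers
$$\dot\xi=\alpha_0(z,V)+\alpha_1(z,V)\dot V,\qquad u=\beta_0(z,V)+\beta_1(z,V)\dot V,\tag{3}$$
where $\alpha_0,\beta_0$ are locally Lipschitz and $\alpha_1,\beta_1$ are smooth on $\mathbb R^d\times\mathbb R_{>0}$. No growth condition is imposed, and the functions may depend on all parameters of the DGU and its load.

We say that (3) has the *scheduled gain* $K$ if $\alpha_1=0$ and $\beta_1=-L_sK(V)$. It is *derivative-free* if, in addition, $K=0$.

Let $J$ be the net current flowing from the lines into the node. A controlled DGU then has the form
$$\dot z=a(z,V)+b(z,V)\dot V,\qquad C_s\dot V=I_s-I_l(V)+J,\tag{4}$$
with $a$ locally Lipschitz and $b=(\beta_1/L_s,\alpha_1)$.

**Objective 1** *(Global line-independent regulation).* Fix $\rho\ge0$ and $V^*>0$. Consider any network of $n\ge1$ copies of (4) whose lines satisfy $R_{tk}>\rho L_{tk}$. The closed loop must have a stable equilibrium with all voltages equal to $V^*$. Every solution with positive initial voltages must exist for all $t\ge0$, keep its voltages positive, and converge to this equilibrium.

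The case $n=1$ of Objective 1 implies the only assumption that we need.

**Assumption 1** *(Isolated unit).* System (4) with $J=0$ has a locally asymptotically stable equilibrium $(\bar z,V^*)$.

**Remark 1** *(Scope).* Class (3) contains the controller of [1], nonlinear PID laws, observers and dynamic compensators. A low-pass filtered derivative can be realized with an extra state and no $\dot V$, so it is derivative-free. Since $J=C_s\dot V+I_l(V)-I_s$, the class also contains laws that are affine in the measured $J$, with smooth coefficients of $J$. We do not cover communication, time-varying or discontinuous laws, or nonlinear dependence on $\dot V$. Assumption 1 excludes adaptive laws with a continuum of equilibria.

## 4 Travelling waves

The idea is to send a narrow voltage pulse around a long ring. The pulse passes each node so quickly and so rarely that the term $a$ in (4) has almost no effect on it. Only the load and the term $b\dot V$ determine its shape.

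### 4.1 Instantaneous co-content

Let Assumption 1 hold. Let $z^\circ=(I_s^\circ,\xi^\circ)$ solve
$$\frac{dz}{dV}=b(z,V),\qquad z(V^*)=\bar z,\tag{5}$$
on its maximal interval $\mathcal I\subset\mathbb R_{>0}$. Define
$$K(V):=-\frac{dI_s^\circ}{dV},\qquad \mathcal G(V):=\int_{V^*}^V\big(I_l(v)-I_s^\circ(v)\big)\,dv.$$
For a controller with a scheduled gain, $\mathcal I=\mathbb R_{>0}$ and $K$ is that gain. The function $\mathcal G$ is the co-content [12] of the load in parallel with the virtual resistor, measured from the operating point. It satisfies
$$\mathcal G(V^*)=\mathcal G'(V^*)=0,\qquad \mathcal G''(V)=Y-P/V^2+K(V).\tag{6}$$
Throughout this section we suppose that some $V^\dagger\in\mathcal I$ satisfies
$$\mathcal G(V^\dagger)+\tfrac12C_s\rho\,(V^\dagger-V^*)^2<0.\tag{7}$$

We first remove $\dot V$ from (4). Put $x=V-V^*$. Let $\varphi(\zeta,x)$ be the value at $V^*+x$ of the solution of $dz/dV=b$ with $z(V^*)=\bar z+\zeta$. It is defined and smooth for small $\zeta$ and for $x$ near the segment from $0$ to $V^\dagger-V^*$. The matrix $\partial_\zeta\varphi$ is invertible, and $(\zeta,x)$ are coordinates. Substituting $z=\varphi(\zeta,x)$ in (4) gives
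$$\dot\zeta=f(\zeta,x),\qquad C_s\dot x=-\psi(\zeta,x)+J,\tag{8}$$
where $f=(\partial_\zeta\varphi)^{-1}a(\varphi,V^*+x)$ is locally Lipschitz and $\psi=I_l(V^*+x)-\varphi_1$ is smooth. Moreover, $\int_0^x\psi(0,v)\,dv=\mathcal G(V)$.

If $V^\dagger<V^*$, we reverse the signs of $x$, $\psi$ and all line currents. This preserves the form of (8), the line equations and the last identity. We may thus assume that $V^\dagger$ corresponds to $x^\dagger>0$. Fix $\delta>0$ so small that $f$ and $\psi$ are defined near the compact set
$$\mathcal D=\{|\zeta|\le\delta,\ -\delta\le x\le x^\dagger+\delta\}.$$

The function $q(x)=2x^{-2}\int_0^x\psi(0,v)\,dv$ extends smoothly to $x=0$, and (7) reads $q(x^\dagger)<-C_s\rho$. We fix $\gamma>C_s\rho$ such that one of the following holds:

- **(a)** $q(0)+\gamma<0$;
- **(b)** $q(0)+\gamma>0$, and the smallest positive zero $x_0$ of $q+\gamma$ is simple and lies in $(0,x^\dagger)$.

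If $q(0)<-C_s\rho$, we can arrange (a). Otherwise, by Sard's theorem, we can choose $\gamma\in(C_s\rho,-q(x^\dagger))$ with $-\gamma$ a regular value of $q$, and then (b) holds.

### 4.2 Pulse profiles

For $p=(\zeta,y)\in\mathbb R^{d+1}$, put
$$g_p(w)=\psi(\zeta,y+w)-\psi(\zeta,y)+\gamma w,\qquad G_p(w)=\int_0^wg_p.$$
Thus $G_0(w)=\frac12w^2(q(w)+\gamma)$. Let $w_p$ solve
$$w''=g_p(w),\qquad w(0)=\varepsilon,\quad w'(0)=0.\tag{9}$$

**Proposition 2** *(Profiles with small mean).* There are $r_0,\varepsilon_0>0$ such that, for $|p|\le r_0$ and $0<\varepsilon<\varepsilon_0$, the function $w_p$ is nonconstant and periodic, with values in $[-2\varepsilon,x^\dagger]$. Its least period $T_p$ is continuous in $p$. The mean of $|w_p|$ over a period tends to zero as $\varepsilon\to0$, uniformly in $p$.

**Proof.** Solutions of (9) satisfy $\frac12w'^2=G_p(w)-G_p(\varepsilon)$.

*Case (a).* There is $\kappa>0$ with $-4\kappa^2<g_p'<-\kappa^2$ on a fixed neighborhood of $0$, for all small $p$. There $-G_p$ is strictly convex and lies between $\frac12\kappa^2w^2$ and $2\kappa^2w^2$. For small $\varepsilon$ the orbit is therefore closed, and $|w_p|\le2\varepsilon$.

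*Case (b).* We have $g_0'(0)>0$, $G_0>0$ on $(0,x_0)$, $G_0(x_0)=0$ and $g_0(x_0)<0$. Hence there are $\kappa>0$ and $0<x_1<x_2<x_0<x_3<x^\dagger$ such that
$$g_p'>\kappa^2\ \text{on }[0,x_1],\qquad G_p>0\ \text{on }[x_1,x_2],\qquad g_p<0\ \text{on }[x_2,x_3],\qquad G_p(x_3)<0.$$
These inequalities hold for $p=0$, and so uniformly for $|p|\le r_0$ if $r_0$ is small. For small $\varepsilon$, the function $G_p-G_p(\varepsilon)$ is then positive between the simple zero $\varepsilon$ and a simple zero in $(x_2,x_3)$. Thus $w_p$ oscillates between these two points.

The following bounds are uniform in $p$ and $\varepsilon$. The speed $|w_p'|$ is bounded. The time spent in $\{w\ge x_1\}$ during one period is bounded, because $|w_p'|$ is bounded away from zero on $[x_1,x_2]$ and $w_p''$ is negative and bounded away from zero on $[x_2,x_3]$. On $[\varepsilon,x_1]$ we have $\kappa^2w_p\le w_p''$, so each passage through this interval contributes at most $\kappa^{-2}\max|w_p'|$ to $\int w_p$. Therefore $\int_0^{T_p}w_p$ is bounded.

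On the other hand, $g_p(w)\le\kappa_1^2w$ on $[0,x_1]$ for some $\kappa_1$. Hence $w_p(\tau)\le\varepsilon\cosh\kappa_1\tau$ until $w_p$ reaches $x_1$. So $T_p\to\infty$ uniformly as $\varepsilon\to0$, and the mean tends to zero.

In both cases the turning points are simple, so $T_p$ is continuous in $p$. ∎

We rescale to period one by setting
$$X_p(\theta)=y+w_p(T_p\theta),\qquad D_p=T_p^{-2},\qquad \mu_p=\psi(\zeta,y)+\gamma y.$$
Then
$$-D_pX_p''+\gamma X_p+\psi(\zeta,X_p)-\mu_p=0,\qquad X_p'(0)=0\ne X_p''(0).\tag{10}$$

### 4.3 A ring with two types of lines

Label $N\ge5$ nodes by $j\in\mathbb Z/N\mathbb Z$. Join $j$ to $j+1$ by a line $(R_1,L_1)$, and $j$ to $j+2$ by a line $(R_2,L_2)$. For parameters $D>0$ and $\sigma\in\mathbb R$, put $c=N^{3/2}$, $\rho_1=\gamma/C_s$ and
$$L_1=\frac1{(C_sc-\sigma)cN^2},\qquad R_1=\rho_1L_1,\qquad R_2=\frac4{DN^2},\qquad L_2=\frac{R_2}{cN}.\tag{11}$$
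For bounded $\sigma$ and large $N$, these numbers are positive and both ratios $R/L$ exceed $\rho$. The first type of line will cancel the capacitor along the wave, and the second will act as a diffusion.

Suppose that $x_j(t)=X(ct+j/N)$ with $X$ 1-periodic. Each line equation has a unique solution of period $1/c$, because its resistance is positive. With these line currents, $C_s\dot x_j-J_j$ is obtained from $X$ by the multiplier with symbol
$$
\begin{aligned}
m_N(\nu)&=\mathrm iC_sc\nu+\frac{4\sin^2(\nu/2N)}{R_1+\mathrm ic\nu L_1}+\frac{4\sin^2(\nu/N)}{R_2+\mathrm ic\nu L_2}\\
&=\mathrm iC_sc\nu+\frac{(C_sc-\sigma)\,c\nu^2s_1}{\rho_1+\mathrm ic\nu}+\frac{D\nu^2s_2}{1+\mathrm i\nu/N},
\end{aligned}\tag{12}
$$
where $s_1=\big(\frac{\sin(\nu/2N)}{\nu/2N}\big)^2$ and $s_2=\big(\frac{\sin(\nu/N)}{\nu/N}\big)^2$. Note that $m_N(0)=0$. Put
$$m_\infty(\nu)=D\nu^2+\mathrm i\sigma\nu+\gamma.$$
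For $N\le\infty$, let $M_N(D,\sigma)$ be the multiplier with symbol $1/m_N(\nu)$ for $\nu\ne0$ and $1/\gamma$ for $\nu=0$.

**Proposition 3** *(Continuum limit).* Let $(D,\sigma)$ range over a compact subset of $\mathbb R_{>0}\times\mathbb R$. For large $N$ and for $N=\infty$, the operators $M_N$ are well defined and uniformly bounded from $\mathcal H$ to $H^2$. As operators on $\mathcal H$, they are norm-continuous in $(D,\sigma)$, and $\|M_N-M_\infty\|\to0$ uniformly in $(D,\sigma)$.

**Proof.** Fix $\nu\ne0$. Then $s_1$ and $s_2$ are $1+O(N^{-2})$, and
$$\frac{c\nu^2}{\rho_1+\mathrm ic\nu}=-\mathrm i\nu+\frac{\rho_1}c+O(c^{-2}).$$
The first two terms of (12) therefore add up to $\mathrm i\sigma\nu+\gamma+O(cN^{-2}+c^{-1})$. The third tends to $D\nu^2$. Hence $m_N(\nu)\to m_\infty(\nu)$, uniformly in $(D,\sigma)$.

It remains to prove $|m_N(\nu)|\ge c_0|\nu|$ with a uniform $c_0>0$. This bound gives the mapping property and makes the tails of the symbols $1/m_N$ uniformly small, so the other claims follow. It is clear for $N=\infty$.

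For $2\pi\le|\nu|\le N$, the second term of (12) has nonnegative real part. Hence
$$\operatorname{Re}m_N(\nu)\ge\tfrac12D\nu^2\sin^21\ge D|\nu|.$$
For $|\nu|>N$, we have $s_1\le4\sin^2\frac12<0.92$. The second term then has modulus at most $0.92(C_sc+|\sigma|)|\nu|$, and the third has modulus at most $DN^2\le DN|\nu|$. Thus, for large $N$,
$$|m_N(\nu)|\ge(0.08\,C_sc-|\sigma|-DN)|\nu|\ge|\nu|.\qquad∎$$

### 4.4 Existence of the wave

**Theorem 1** *(Travelling wave).* Let the controller (3) satisfy Assumption 1, let $\rho\ge0$, and let $V^\dagger\in\mathcal I$ satisfy (7). For every $\delta>0$ and all sufficiently large $N$, the ring of $N$ copies of (4) admits line parameters with $R_1>\rho L_1$ and $R_2>\rho L_2$ for which the following statements hold:

(i) The closed loop has a periodic solution with $V_j(t)=V^*+X(ct+j/N)$, where $c=N^{3/2}$ and $X$ is nonconstant and 1-periodic.

(ii) Along this solution, all voltages stay within $\delta$ of the segment joining $V^*$ and $V^\dagger$, and $\langle|X|\rangle<\delta$.

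**Proof.** It suffices to treat small $\delta$ and to work with (8), using the sign convention of Subsection 4.1. We choose, in this order, a ball $\Omega$, the number $\varepsilon$, a radius $r$, and $N$.

*Step 1: the ball and the profile.* Let $\Theta_0(\zeta,y)=(f(\zeta,y),-\psi(\zeta,y)/C_s)$ be the vector field of the isolated DGU. By Assumption 1 and Section 2, there is a closed ball $\Omega$ about the origin, of radius at most $\min\{r_0,\delta/4\}$, on which $\Theta_0$ has degree $\pm1$ and
$$\Delta:=\min_{\partial\Omega}|\Theta_0|>0.$$
Let $\ell_0>0$ be a Lipschitz constant of $\Theta_0$ on $\mathcal D$. By Proposition 2, we can fix $\varepsilon<\delta/8$ such that
$$\langle|X_p-y|\rangle<\min\{\delta/4,\ \Delta/(2\ell_0)\}\qquad\text{for all }p\in\Omega.\tag{13}$$

*Step 2: the wave equations.* We seek a solution
$$x_j(t)=X(ct+j/N),\qquad \zeta_j(t)=\zeta+\Xi(ct+j/N).$$
The unknowns are $p=(\zeta,y)\in\Omega$ and
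$$\eta=(X-X_p,\ \Xi,\ D-D_p,\ \sigma)\in E:=\mathcal H\times\mathcal H^d\times\mathbb R^2.$$
Two line parameters are thus among the unknowns. Define
$$
\mathcal F_N(\eta,p)=\begin{pmatrix}
X+M_N(D,\sigma)\big[\psi(\zeta+\Xi,X)-\mu_p\big]\\
\Xi-c^{-1}\partial^{-1}f(\zeta+\Xi,X)\\
X(0)-X_p(0)\\
\langle(X-X_p)X_p'\rangle
\end{pmatrix}\in E,\qquad
\Theta(\eta,p)=\big\langle\Theta_0(\zeta+\Xi,X)\big\rangle.
$$

Suppose that $\mathcal F_N=0$ and $\Theta=0$. Then $\langle f\rangle=0$, and the second row gives $c\,\Xi'=f(\zeta+\Xi,X)$. This is the first equation of (8). The first row gives $X\in H^2$ and
$$m_N(\nu)\hat X(\nu)+\hat\psi(\nu)=0\qquad(\nu\ne0),$$
where $\hat\psi$ denotes the Fourier coefficients of $\psi(\zeta+\Xi,X)$. The same equation holds at $\nu=0$, because $m_N(0)=0$ and $\langle\psi\rangle=0$. This is the second equation of (8), with the periodic line currents. A common zero of $\mathcal F_N$ and $\Theta$ is therefore a periodic solution of the ring.

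*Step 3: the limit problem is nondegenerate.* Define $\mathcal F_\infty$ by using $M_\infty$ and replacing $c^{-1}$ with $0$. By (10), $\mathcal F_\infty(0,p)=0$. The map $\mathcal F_\infty$ does not contain $f$. It is differentiable in $\eta$, with derivative jointly continuous in $(\eta,p)$. The operator $A_p=\partial_\eta\mathcal F_\infty(0,p)$ is the identity plus a compact operator. We claim that it is injective.

Let $(h,\tilde\Xi,\tilde D,\tilde\sigma)$ be in its kernel. The second row gives $\tilde\Xi=0$. Applying $M_\infty^{-1}$ to the first row and using (10) gives
$$\mathcal Lh=\tilde DX_p''-\tilde\sigma X_p',\qquad \mathcal L:=-D_p\partial_\theta^2+g_p'(X_p-y).\tag{14}$$
The last two rows give $h(0)=0$ and $\langle hX_p'\rangle=0$.

Differentiating (10) shows that $\mathcal LX_p'=0$. Multiplying (14) by $X_p'$ and averaging yields $\tilde\sigma\langle X_p'^2\rangle=0$, so $\tilde\sigma=0$. Next, $\mathcal L(\theta X_p')=-2D_pX_p''$ on $\mathbb R$. Hence
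$$h+\frac{\tilde D}{2D_p}\,\theta X_p'$$
solves the homogeneous equation and vanishes at $\theta=0$. Since $X_p'(0)=0\ne X_p''(0)$, it is a multiple of $X_p'$. In particular it is periodic. As $h$ is periodic and $\theta X_p'$ is unbounded, $\tilde D=0$. Thus $h$ is a multiple of $X_p'$, and $\langle hX_p'\rangle=0$ gives $h=0$.

By the Fredholm alternative, $A_p$ is invertible. Its inverse is continuous in $p$, and hence bounded on $\Omega$.

*Step 4: the degree argument.* By Step 3, (13) and the compactness of $\Omega$, we can fix $r>0$ such that the following hold whenever $\|\eta\|\le r$ and $p\in\Omega$:

- $D\ge D_p/2$, and both $\sup|X-X_p|$ and $\sup|\Xi|$ are at most $\delta/4$;
- $\sup|X-X_p|<\frac13(\max X_p-\min X_p)$;
- $|\Theta(\eta,p)-\Theta_0(p)|\le\ell_0\langle|X-y|+|\Xi|\rangle<\Delta$;
- $\|A_p^{-1}\mathcal F_\infty(\eta,p)-\eta\|\le r/4$.

The first property keeps $(\zeta+\Xi,X)$ in $\mathcal D$. On this set of $(\eta,p)$, the functions $\psi(\zeta+\Xi,X)$ and $f(\zeta+\Xi,X)$ are bounded in $H^1$. Proposition 3 then shows that $\mathcal F_N\to\mathcal F_\infty$ uniformly. So, for all large $N$, the map
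$$\mathcal K(\eta,p):=A_p^{-1}\mathcal F_N(\eta,p)-\eta$$
satisfies $\|\mathcal K\|\le r/2$.

The map $\mathcal F_N-\eta$ is compact. Indeed, it is continuous, $X_p$ ranges over a compact set, and $M_N$ and $\partial^{-1}$ take bounded sets of $H^1$ to bounded sets of $H^2$. The operators $A_p-\mathrm{id}$ form a norm-continuous family of compact operators. Therefore
$$\mathcal K=A_p^{-1}\big[(\mathcal F_N-\eta)-(A_p-\mathrm{id})\eta\big]$$
is compact as well. Proposition 1 gives a common zero of $\mathcal F_N$ and $\Theta$.

By the second property above, $X$ is nonconstant, which proves (i). By the first property, Proposition 2 and (13), we have $-\delta<X<x^\dagger+\delta$ and $\langle|X|\rangle<\delta$, which proves (ii). ∎

**Remark 2** *(Large-signal nature).* Case (a) corresponds to a negative incremental conductance at the operating point, and the wave is small. In case (b), the extreme value of $w_p$ lies in $(x_2,x_3)$, close to the equal-area point $x_0$, where $\int_0^{x_0}g_0=0$. The wave then has finite amplitude, although its mean deviation from $V^*$ is arbitrarily small.

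**Remark 3** *(Other loads).* The proof only uses the smoothness of $I_l$ near the segment joining $V^*$ and $V^\dagger$. It therefore applies to a load that leaves constant power operation below a cut-off voltage, provided that $V^\dagger$ lies above the cut-off.

## 5 Necessary and sufficient derivative gains

### 5.1 Necessity

**Theorem 2** *(Necessity of the virtual resistor).* Suppose that a controller (3) achieves Objective 1 for the load (2) and some $\rho\ge0$. Then the following statements hold:

(i) $\mathcal G(V)\ge-\frac12C_s\rho(V-V^*)^2$ for all $V\in\mathcal I$.

(ii) If $\inf\mathcal I=0$, and in particular if the controller has a scheduled gain, then
$$\limsup_{V\to0}V^2K(V)\ge P.$$

**Proof.** *Part (i).* Otherwise Theorem 1 gives an admissible network with a solution whose voltages do not converge.

*Part (ii).* Suppose that $V^2K(V)\le P-\epsilon$ on $(0,V_1]$, where $\epsilon>0$ and $V_1<V^*$. By (6) and Taylor's formula, for $V<V_1$,
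$$\mathcal G(V)=\int_V^{V^*}(v-V)\,\mathcal G''(v)\,dv\le\text{const}-\epsilon\ln\frac{V_1}V.$$
This tends to $-\infty$ as $V\to0$, contradicting (i). ∎

### 5.2 Sufficiency

The two propositions of this section allow different DGUs, loads and references $V_i^*>0$. The desired equilibrium has $\bar I_t=-R_t^{-1}\mathcal B^\top V^*$ and $\bar I_s=I_l(V^*)-\mathcal B\bar I_t$. Write $\tilde V=V-V^*$ and $\tilde I_t=I_t-\bar I_t$. For smooth gains $K_i$, consider
$$u_i=R_{si}I_{si}+V_i-L_{si}\big(\phi_i(V_i)+K_i(V_i)\dot V_i\big),\tag{15}$$
and put
$$F_i(V_i)=\int_{V_i^*}^{V_i}(K_i+I_{li}').$$
Below, $K_2>0$ denotes a constant, as in [1].

**Proposition 4** *(Global stability).* Let $\kappa_i>0$. On every network (1), the law (15) makes the desired equilibrium globally asymptotically stable in $\mathcal X$ if either condition holds at all nodes:

(i) $\phi_i=\kappa_i\tilde V_i$, with $\tilde V_iF_i(V_i)>0$ for $\tilde V_i\ne0$ and $F_i(V_i)\to-\infty$ as $V_i\to0$.

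(ii) $\phi_i=\kappa_i(V_i-V_i^{*2}/V_i)$, with $K_i+I_{li}'>0$ on $\mathbb R_{>0}$.

**Proof.** *Part (i).* Let $\omega_i=I_{si}-\bar I_{si}+\int_{V_i^*}^{V_i}K_i$. Then $\dot\omega_i=-\kappa_i\tilde V_i$ and
$$C_s\dot V=\omega-F(V)+\mathcal B\tilde I_t.$$
The function
$$S=\tfrac12\|\tilde V\|_{C_s}^2+\tfrac12\|\tilde I_t\|_{L_t}^2+\tfrac12\sum_i\omega_i^2/\kappa_i\tag{16}$$
satisfies $\dot S=-\tilde V^\top F(V)-\|\tilde I_t\|_{R_t}^2\le0$. Hence $V$, $I_t$ and $\omega$ are bounded. Since $F_i\to-\infty$, we have $\dot V_i>0$ whenever $V_i$ is below a positive level depending on the initial state. The solution thus stays in a compact subset of $\mathcal X$. On an invariant set where $\dot S=0$, we have $\tilde V=0$ and $\tilde I_t=0$, and then $\omega=0$. LaSalle's principle applies.

*Part (ii).* We use the storage function of [1] with a logarithmic barrier:
$$S_1=\tfrac12\|\dot V\|_{C_s}^2+\tfrac12\|\dot I_t\|_{L_t}^2+\sum_i\int_{V_i^*}^{V_i}\phi_i.$$
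By (1), $(V,\dot V,\dot I_t)$ are global coordinates on $\mathcal X$. So $S_1$ is positive definite and has compact sublevel sets in $\mathcal X$. Differentiating (1) gives
$$\dot S_1=-\sum_i(K_i+I_{li}')\dot V_i^2-\|\dot I_t\|_{R_t}^2.$$
On an invariant set where this vanishes, $\dot V=0$, $\dot I_t=0$ and $\dot I_s=0$. Hence $\phi_i(V_i)=0$ and $V=V^*$. ∎

**Theorem 3** *(Exact threshold).* Fix a DGU with load (2), a reference $V^*>0$, and $\rho\ge0$. Then the following statements hold:

(i) Let $K_2>0$ and $\Pi\ge0$. A controller (3) with scheduled gain $K_2+\Pi/V^2$ that achieves Objective 1 exists if and only if $\Pi\ge P$.

(ii) Let $Y>0$. A derivative-free controller (3) that achieves Objective 1 exists if and only if $P=0$.

**Proof.** Necessity follows from Theorem 2(ii). For sufficiency, $K+I_l'$ equals $K_2+Y+(\Pi-P)/V^2>0$ in (i), and $Y>0$ in (ii). Apply Proposition 4(ii). ∎

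**Remark 4** *(The control law of [1]).* That law is (15) with $K=K_2+\Pi/V^2$ and linear $\phi$. Proposition 4(i) shows that it is global when $\Pi>P$. When $\Pi=P$, the voltage of an isolated DGU obeys a linear second-order equation, and a sufficiently negative initial slope drives it to zero. This is why the barrier is used in Theorem 3. When $\Pi<P$, no change to the rest of the controller within (3) can achieve Objective 1.

**Remark 5** *(Local tests cannot detect the wave).* If $F_i'(V_i^*)>0$ at all nodes, then (16) is a local Lyapunov function on every network. For example, take (15) with linear $\phi$ and a constant gain $K>P/V^{*2}-Y$. It is locally asymptotically stable on every network. Nevertheless, for $P>0$, some ring carries a wave.

### 5.3 Bounded line conductances

The obstruction disappears if the design may use a bound on the line conductances. Let $\Pi_i>P_i$ and $K_i(V_i)=K_2+\Pi_i/V_i^2$. Consider the derivative-free controller
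$$
\begin{aligned}
\dot\xi_i&=-\tilde V_i,\qquad e_i=I_{si}-\xi_i+\int_{V_i^*}^{V_i}K_i,\\
u_i&=R_{si}I_{si}+V_i-L_{si}\big(\tilde V_i+\lambda(1+K_i(V_i)^2)e_i\big).
\end{aligned}\tag{17}
$$

**Proposition 5** *(Derivative-free regulation).* Given $K_2,C_0,\Lambda>0$, there is $\lambda>0$ such that (17) makes the desired equilibrium globally asymptotically stable, among states with positive voltages, on every network with $C_{si}\ge C_0$ and $\|\mathcal BR_t^{-1}\mathcal B^\top\|\le\Lambda$.

The last norm is at most twice the largest total line conductance at a node.

**Proof.** Put $\omega=\xi-\bar I_s$. Then $\dot\omega=-\tilde V$, and
$$C_s\dot V=e+\omega-F(V)+\mathcal B\tilde I_t,\qquad \dot e_i=-\lambda(1+K_i^2)e_i+K_i\dot V_i.$$
Let $S$ be (16) with $\kappa_i=1$, and let $U=\sum_i\int_{V_i^*}^{V_i}F_i-\tilde V^\top\omega$. We have $\tilde V_iF_i\ge K_2\tilde V_i^2$ and $\|\mathcal B\tilde I_t\|^2\le\Lambda\|\tilde I_t\|_{R_t}^2$. Young's inequality gives
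$$
\begin{aligned}
\dot S&\le-\tfrac34K_2\|\tilde V\|^2-\|\tilde I_t\|_{R_t}^2+\|e\|^2/K_2,\\
\dot U&=-\|\dot V\|_{C_s}^2+\dot V^\top(e+\mathcal B\tilde I_t)+\|\tilde V\|^2\\
&\le-\tfrac12C_0\|\dot V\|^2+\big(\|e\|^2+\Lambda\|\tilde I_t\|_{R_t}^2\big)/C_0+\|\tilde V\|^2,\\
\tfrac12\tfrac d{dt}\|e\|^2&\le-\lambda\|e\|^2+\|\dot V\|^2/(4\lambda).
\end{aligned}
$$
Choose
$$0<\epsilon<\min\Big\{\frac{K_2}4,\ \frac{C_0}{2\Lambda},\ \sqrt{C_0}\Big\},\qquad \lambda>\max\Big\{\frac1{2\epsilon C_0},\ \frac1{K_2}+\frac\epsilon{C_0}\Big\}.$$
The function $S+\epsilon U+\frac12\|e\|^2$ is positive definite. Its sublevel sets are compact, because $\Pi_i>P_i$ makes $\int_{V_i^*}^{V_i}F_i$ diverge as $V_i\to0$. Its derivative is negative unless $\tilde V$, $\tilde I_t$, $\dot V$ and $e$ all vanish, and in that case $\omega=0$. ∎

## 6 Illustrative example

Consider a constant gain $K\ge0$, and suppose that
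$$0<\ell:=\frac{P}{(Y+K+C_s\rho)V^{*2}}<1.$$
With $v=V^\dagger/V^*<1$, condition (7) becomes
$$(1-v)^2<2\ell\,(v-1-\ln v).$$
This holds exactly for $v<v_0$, where $v_0\in(0,1)$ is the unique point of equality. Thus every controller with this scheduled gain that satisfies Assumption 1 has a wave staying above any prescribed level below $v_0V^*$.

For comparison, take $\rho=0$ and the law (15) with linear $\phi$. By (16), this law has no voltage oscillation confined to $V_i>\ell V^*$. That region is the shifted passivity region discussed in [1], with $Y+K$ in place of $Y$. As $\ell\to1$, the ratio $(1-v_0)/(1-\ell)$ of the two depths tends to $3/2$.

The single-unit example of [1] has $Y=0.04$ S, $P=5$ kW and $V^*=380$ V. With $K=0$ and $\rho=0$ we obtain $\ell\approx0.866$, $\ell V^*\approx329$ V and $v_0V^*\approx305$ V. Hence, if no lower bound is placed on $R/L$, every derivative-free controller satisfying Assumption 1 admits a ring with a permanent oscillation that stays above 300 V.

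Strongly resistive lines give a different picture, since $v_0\sim e^{-1-1/(2\ell)}$ as $\ell\to0$. The line and capacitor data of the four-node example in [1] give $\ell<0.003$. The wave then lies far below the cut-off of any physical load. In that regime, Theorem 2 limits what can be proved for the ideal model (2), and does not predict an observable oscillation.

## 7 Conclusions and future works

We have shown that, for the controllers (3) and ideal P-loads, global regulation on all RL networks requires a scheduled derivative gain that reaches the level $P/V^2$, asymptotically, along a sequence of voltages tending to zero. For the gains of [1], the exact condition is $\Pi\ge P$. The obstruction is a travelling wave, which can coexist with local stability on every network.

Three questions remain open. For general gains, there is a gap between the integral condition of Theorem 2(i) and the pointwise conditions of Proposition 4. We have not studied the stability of the wave, so convergence from almost all initial states is not excluded. Finally, we do not know whether a ring with a single type of line already yields the same obstruction.
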